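# Feature-distributed sparse regression: the exact communication exponent at fixed sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a regression problem are split across machines, a natural strategy is to screen them locally and fit a model to the survivors. We ask whether any other use of the network does better. We fix the number of machines and the number of relevant feature groups, and take the irrelevant groups to be i.i.d. noise. The response and the relevant groups may have any known joint density. If the irrelevant features are independent across machines, we show that iterated screening is communication-optimal for every number of rounds, up to a factor of the order of the bit length of one column. If they are dependent across machines and satisfy a mixing condition, the same holds for unrestricted rounds, up to a further factor polynomial in the mixing time. For $D$ features and $N\sim\rho\log D$ i.i.d. samples, we deduce that the cost is $D^{\alpha+o(1)}$ bits, with an explicit min–max formula for $\alpha$.

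## 1 Introduction

Datasets with far more features than samples are often stored by features. Each machine then sees only part of the model, and a feature that matters may look like noise to the machine that stores it. The machines have to communicate just to learn which features are worth discussing.

Yang, Mahoney, Saunders and Sun [1] studied this problem for the sparse linear model
$$\mathbf y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{N\times D}.$$
Their method screens the features by marginal correlation, and then cleans the survivors with a sketched Newton iteration. With $m$ machines and sparsity $s$ it sends $\widetilde O(mNs)$ bits, and it can trade bits for rounds. The analysis assumes that every relevant feature has a detectable marginal correlation with the response.

This leaves the basic question open. If marginal screening fails, because the features are correlated, the model is nonlinear or samples are scarce, how much communication does it take to find the relevant features? The machines could exchange sketches, residuals, gradients or hashes, and it is not clear that lists of features are competitive.

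We answer this question for fixed $s$ and $m$, when the irrelevant features form i.i.d. groups that are independent of the response and of the relevant groups. The answer is easiest to state in a special case. Suppose the rows are i.i.d., the irrelevant features are i.i.d., and the relevant features $x_1,\dots,x_s$ have the same marginal law and lie on different machines. For $A\subseteq[s]$, let $I(A)<\infty$ be the Kullback–Leibler (KL) divergence of one row of $(y,x_A)$ from the product of its marginals. Let $N\sim\rho\log D$ and $g(A)=|A|-\rho I(A)$. Then the threshold for $T$-round protocols is $D^{\alpha_T+o(1)}$ bits, where
$$\alpha_T=\min_{\emptyset=R_0\subseteq\dots\subseteq R_T=[s]}\ \ \max_{t\le T,\ i\in R_t\setminus R_{t-1}}\Big[\min_{i\in A\subseteq R_{t-1}\cup\{i\}}g(A)-\min_{A\subseteq R_{t-1}\cup\{i\}}g(A)\Big].\tag{1}$$
Above this exponent, iterated screening retains all the relevant features. Below it, no protocol can confine them to a set of $o(D)$ features.

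Our main results are:

- **An optimal trade-off between bits and rounds.** When the irrelevant features are independent across machines, one explicit recursion describes both what screening finds with $O(B)$ columns and what any protocol can find with $B$ bits, round by round. The result is non-asymptotic and needs no assumption on the link function or on the rows (Theorems 3.1 and 3.3(a)).
- **Optimality for correlated designs.** With unrestricted rounds, the same recursion applies when every feature is correlated with features on other machines, provided a Gibbs sampler for one group mixes quickly (Theorem 3.3(b)). This covers Gaussian designs with identical nonsingular diagonal blocks. Without mixing, sketching can beat screening exponentially.
- **Exact exponents and a dichotomy.** For i.i.d. rows we obtain (1) and its generalization (Corollary 3.4). Once $N$ exceeds a large multiple of $\log D$, the cost is either logarithmic or nearly linear in $D$, and a condition on independence decides which (Corollary 3.5).

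**Related work.** Sure independence screening and its iterated form are due to Fan and Lv [2]. See [3] for conditional screening and [4] for the screen-and-clean principle. DECO [5] handles feature-distributed linear models by decorrelation. The closest recent work is by Chen and Zhang [6]. For well-conditioned linear models with $s\log D=o(N)$ and $m\log D=o(N)$, they show that $\Theta(mN\log N)$ point-to-point bits are necessary and sufficient to reach the lasso precision. Like [1], they work where finding the features is cheap. Our results locate the boundary of the cheap regime, give the cost outside it, and cover nonlinear models.

Other lower bounds for feature-distributed data concern correlations and covariance matrices [7, 8, 9]. Lower bounds for sparse problems partitioned by samples appear in [10, 11].

Without communication constraints, support recovery in general models is governed by information quantities indexed by subsets of the support [12]. Our scores use the same quantities, with a penalty like that of the extended BIC [13]. The bracket in (1) resembles the exponent that counts rooted subgraphs in sparse random graphs [14]. Our dichotomy is related to the staircase and leap conditions [15, 16], which were developed for gradient and statistical query algorithms.

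The converse uses three known ideas. Superadditivity of information and the product structure of transcripts come from the study of set disjointness [17]. Losing one link of a chain per round is familiar from pointer chasing [18]. Breaking dependence by revealing all but one player's share, and moving between inputs one player at a time, are used in parallel repetition [19, 20].

## 2 A screen-and-clean approach for general sparse models

The $D=md$ features are arranged in $d\ge s$ *groups*. Group $j$ consists of $m$ columns $X_j=(\mathbf x_{j,1},\dots,\mathbf x_{j,m})$, and machine $k$ stores $\mathbf x_{j,k}\in\mathbb R^N$ for every $j$. For example, a group may be one gene measured on $m$ platforms. Every machine knows $\mathbf y$.

The relevant groups occupy uniformly random distinct positions $J_1,\dots,J_s$. We write $S=\{J_1,\dots,J_s\}$ and $W=(X_{J_1},\dots,X_{J_s})$. The model has two ingredients:

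1. The pair $(\mathbf y,W)$ has law $P$ and is independent of $J$.
2. The other groups are i.i.d. with law $Q$, independently of $(\mathbf y,W,J)$.

We assume that $P$ has a density with respect to $P_0=P_{\mathbf y}\otimes Q^{\otimes s}$. The machines know $P$ and $Q$. Unknown coefficients with a prior can be absorbed into $P$.

We say the design is *independent* if $Q$ is a product over the machines. The relevant groups may still be arbitrarily dependent. A special case is the *ordinary design*, in which each relevant group has one informative column and its other columns are independent noise. The groups are then only labels, and we recover the usual model of $s$ relevant features among $D$.

A *protocol* proceeds in rounds. In each round, all machines simultaneously broadcast messages that depend on $\mathbf y$, their own columns, earlier messages and random bits. Given the past, each machine uses a prefix-free code, which may consist of the empty message alone. A *$B$-bit protocol* sends at most $B\ge1$ bits in total on every input. Its output $\widehat S\subseteq[d]$ is computed from $\mathbf y$, the messages and the random bits. We write $T=\infty$ when the number of rounds is unrestricted. The goal is the *sure screening property*:
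$$\mathbf P(S\subseteq\widehat S)\to1\quad\text{with}\quad|\widehat S|=o(d).\tag{2}$$
This is a weak goal. In a linear model with fixed coefficients and a nonzero coefficient in each relevant group, any $\ell_2$-consistent estimate achieves it by keeping its $sm$ largest entries. Lower bounds for (2) therefore apply to estimation as well.

A *cell* is a pair $(i,k)\in[s]\times[m]$. It refers to the column of the $i$-th relevant group that is stored on machine $k$. Let $M_k=[s]\times\{k\}$ be the cells of machine $k$. For a set of cells $V$:

- $V$ *reaches* $i$ if it contains some cell $(i,k)$;
- $V_A=V\cap(A\times[m])$ for $A\subseteq[s]$, and $V_{-i}=V_{[s]\setminus\{i\}}$;
- $\ell_V$ is the likelihood ratio of $P$ to $P_0$, restricted to $\mathbf y$ and the cells in $V$.

A *candidate* consists of a set $A\subseteq[s]$, an injection $\phi:A\to[d]$ and a set of cells $U\subseteq A\times[m]$. Its *weight* is $d^{-|A|}\ell_U$, evaluated with the column $\mathbf x_{\phi(i),k}$ in each cell $(i,k)\in U$. A candidate is *visible* to a machine if each of those columns is stored there or has been broadcast.

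---

**Algorithm 1** Iterated screen-and-clean with list size $n$

---

**Screening.** In each round $t=1,\dots,T$, each machine does the following.

1. It scores each group $j$ by the largest weight of a visible candidate with $j\in\phi(A)$.
2. It nominates the $\min(n,d)$ groups with the highest scores.
3. It broadcasts the index and its own column of each of these groups, and of each group that any machine nominated in an earlier round. No column is sent twice.

The screened set $\widehat S$ consists of all nominated groups.

**Cleaning.** Among candidates with $A=[s]$ that use only broadcast columns, return the image $\phi([s])$ of the heaviest.

---

The algorithm retains at most $mTn$ groups and sends at most $m^2Tn$ columns. Unlike forward selection, it never commits to a feature during screening. It conditions on whole lists, although most of their entries are false positives.

## 3 Theoretical properties of iterated screening

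We begin with the quantity that governs both bounds. For a set of cells $V$, let
$$\omega_V(A)=d^{-|A|}\,\ell_{V_A}(\mathbf y,W),\qquad a_V(i)=\frac{\max_{A\subseteq[s]}\omega_V(A)}{\max_{A\ni i}\omega_V(A)}\ \ge1.$$
We call $a_V(i)$ the *ambiguity* of the $i$-th relevant group. Roughly, it counts the groups that look as plausible as $J_i$ to an observer whose view includes the cells in $V$ and no other relevant cells.

For $L\ge1$, set $R_0(L)=\emptyset$ and
$$R_t(L)=\big\{(i,k):\ R_{t-1}(L)\text{ reaches }i,\ \text{ or }\ a_{R_{t-1}(L)\cup M_k}(i)\le L\big\}.\tag{3}$$
These sets increase with $t$ and are functions of $(\mathbf y,W)$. Each relevant group gains cells in at most two rounds, so the recursion is stationary from $t=2s$ on. Its limit $R_\infty(L)$ is a union of whole groups.

**Theorem 3.1.** *For each $\varepsilon>0$ there is $C=C(s,m,\varepsilon)$ such that, if $n\ge CL$, the following hold together with probability at least $1-\varepsilon$.*

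1. *For every $t\le T$, Algorithm 1 has broadcast all cells of $R_t(L)$ by the end of round $t$.*
2. *If the set $V$ of broadcast cells satisfies $\omega_V([s])>C\max_{A\ne[s]}\omega_V(A)$, the cleaning stage returns $S$.*

The converse for dependent designs needs a condition on $Q$. A *Gibbs update* at machine $k$ redraws the $k$-th column of a group from its conditional law under $Q$, given the other columns. Let $G^r(z,\cdot)$ be the law after $r$ updates in cyclic order, starting from $z$.

**Condition 3.2** (mixing in $r\ge1$ steps). $\int\mathrm{TV}\big(G^r(z,\cdot),Q\big)\,Q(dz)\le1/d$.

Our main result is that no protocol finds a relevant group that the recursion misses.

**Theorem 3.3.** *For each $\varepsilon>0$ there is $C=C(s,m,\varepsilon)$ with the following property. Suppose that either*

*(a) the design is independent, $1\le T\le\infty$ and $L\ge CB$; or*

*(b) Condition 3.2 holds, $T=\infty$ and $L\ge Cr^4B$.*

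*Then every $B$-bit protocol with at most $T$ rounds and $|\widehat S|\le q$ satisfies*
$$\mathbf P\big(J_i\in\widehat S\text{ for some }i\text{ that }R_T(L)\text{ does not reach}\big)\le\varepsilon+\frac{2s^2q}{d}.$$

The constants in both theorems are independent of $N$, $d$, $P$ and $Q$. To interpret them, take any $B$-bit protocol for an independent design, with an output of size $o(d)$. Algorithm 1 sends $O(B)$ columns in the same number of rounds, and its probability of retaining $S$ is smaller by at most $2\varepsilon+o(1)$. The proofs are in the appendices.

**Trade-offs between samples, bits and rounds.** Suppose now that the rows are i.i.d., so that $P=\mu^{\otimes N}$ and $Q=\nu^{\otimes N}$ for fixed $\mu$ and $\nu$, and let $d\to\infty$. Let $I_V$ be the KL divergence of $\mu$ from $\mu_y\otimes\nu^{\otimes s}$, restricted to the response and the cells in $V$. We assume these divergences are finite. Logarithms are natural.

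Call $\nu$ *regular* if it is a nonsingular Gaussian law or a strictly positive law on a finite product set. The Gibbs sampler for a regular $\nu$ forgets a stationary start geometrically fast. This follows from Doeblin's condition in the finite case. In the Gaussian case, a sweep is a stable Gaussian autoregression [21]. The sampler acts on the rows independently, so Condition 3.2 holds with $r=O(\log(Nd))$.

For $\rho>0$, define
$$g_V(A)=|A|-\rho I_{V_A},\qquad\delta_V(i)=\min_{A\ni i}g_V(A)-\min_{A\subseteq[s]}g_V(A)\in[0,1].$$
A *schedule* is a chain of sets of cells $\emptyset=R_0\subseteq\dots\subseteq R_T$ such that $R_T$ reaches every $i$. Let
$$\alpha_T=\min_{\text{schedules}}\ \max\big\{\delta_{R_{t-1}\cup M_k}(i):\ t\le T,\ (i,k)\in R_t,\ R_{t-1}\text{ does not reach }i\big\},\tag{4}$$
and $\alpha_\infty=\alpha_{2s}$. For the ordinary design described in the introduction, (4) reduces to (1).

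We say the model is *identifiable* if $[s]$ is the unique minimizer of $g_V$ when $V$ contains all cells. This is the usual condition for recovering $S$ from the pooled data; compare [12].

**Corollary 3.4.** *Let the rows be i.i.d. as above, with $N/\log d\to\rho\in(0,\infty)$.*

1. *If $\alpha>\alpha_T$, then $T$ rounds and $d^\alpha$ bits suffice to output at most $d^\alpha$ groups that contain $S$ with probability tending to one. If the model is identifiable, one more round suffices to recover $S$ exactly. The ordinary design does not need the extra round.*
2. *Suppose the design is independent, or that $\nu$ is regular and $T=\infty$. If $\alpha<\alpha_T$, every $T$-round protocol with $d^\alpha$ bits and $|\widehat S|=o(d)$ has $\mathbf P(S\subseteq\widehat S)\to0$.*

At the other extreme, samples are plentiful. Call $i$ *active in $V$* if $I_V>I_{V_{-i}}$. Thus $i$ is inactive exactly when its cells in $V$ have their noise law and are independent of the response and of $V_{-i}$. Define $R_t^*$ by the recursion (3), with "$a_V(i)\le L$" replaced by "$i$ is active in $V$". These sets depend only on $\mu$ and $\nu$.

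**Corollary 3.5.** *Let the rows be i.i.d. as above.*

1. *Suppose $R_T^*$ reaches every $i$. There is $\rho_0$ such that, for $N\ge\rho_0\log d$, fixed $\varepsilon>0$ and large $d$, some $T$-round protocol with $O(\log d)$ bits outputs $O(1)$ groups that contain $S$ with probability at least $1-\varepsilon$.*
2. *Suppose $R_T^*$ misses some $i$. If the design is independent, then for any $N=N(d)$, every $T$-round protocol with $o(d)$ bits and $|\widehat S|=o(d)$ has $\mathbf P(S\subseteq\widehat S)\to0$. If $\nu$ is regular and $T=\infty$, the same holds with $o(d/\log^4(Nd))$ bits.*

Suppose all features are i.i.d. and the relevant ones lie on different machines. Then $R_\infty^*$ reaches every $i$ exactly when the relevant features can be ordered so that none is independent of the tuple formed by the response and its predecessors. This is the condition that the statistical query leap of [16] equals one.

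## 4 Worked examples

### 4.1 Impact of the number of rounds

In this subsection we use the setting of (1).

**Marginal screening.** With one round, (1) gives
$$\alpha_1=\Big(1-\rho\min_iI(x_i;y)\Big)_+ .$$
For jointly Gaussian data whose weakest marginal correlation is $\gamma$, the threshold is $\max\{1,d(1-\gamma^2)^{N/2}\}\,d^{o(1)}$ bits. So an assumption on marginal dependence, like the one in [1], is necessary for every cheap one-round method in this setting.

**Two features.** For an identifiable model with $s=2$, a second round changes the exponent to $(1-\rho\max_iI(x_i;y))_+$, and further rounds gain nothing. The machine with the stronger feature sends a list, and the other machine tests its columns against every entry.

**A linear model.** Let the features be independent standard Gaussians and
$$y=\sum_{i=1}^s2^{-i/2}x_i+2^{-s/2}\epsilon,\qquad\epsilon\sim\mathcal N(0,1).$$
If $\rho>2/\log2$, then
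$$\alpha_T=\Big(1+\frac\rho2\log\big(1-2^{-\lceil s/T\rceil}\big)\Big)_+.\tag{5}$$
To see this, note that $g(A)=|A|+\frac\rho2\log(1-\sum_{i\in A}2^{-i})$. Adding the smallest missing index to $A$ at least halves the residual variance, so it lowers $g$. Hence the model is identifiable. Moreover, once features $1,\dots,j$ are public, feature $j+b$ costs $(1+\frac\rho2\log(1-2^{-b}))_+$. This is nondecreasing in $b$ and does not depend on $j$. A given budget therefore advances the same number of features in each round, which gives (5). For $s=6$ and $\rho=3$ we obtain:

| Rounds $T$ | 1 | 2 | 3, 4 or 5 | 6 or more |
|---|---|---|---|---|
| Exponent $\alpha_T$ | 0.976 | 0.800 | 0.568 | 0 |

### 4.2 Impact of dependence across machines

**Correlated Gaussian pairs.** Let $m=2$ and $s=1$. Let each row of each group be a standard Gaussian pair with correlation $\gamma\in(-1,1)$. Let $y=\beta(x_1-x_2)+\epsilon$, where $(x_1,x_2)$ is the relevant pair, $\epsilon\sim\mathcal N(0,1)$ and the signal variance is $v$. The model is identifiable when $\frac\rho2\log(1+v)>1$, whatever $\gamma$ is. By Corollary 3.4, however,
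$$\alpha_\infty=\Big(1+\frac\rho2\log\Big(1-\frac{(1-\gamma)v}{2(1+v)}\Big)\Big)_+ .$$
For fixed $\rho$ and $v$, this tends to one as $\gamma\to1$.

**The mixing condition cannot be dropped.** Again let $m=2$ and $s=1$. The relevant group consists of two independent uniform sign vectors, and $\mathbf y$ is their entrywise product. An irrelevant group consists of two identical uniform sign vectors with probability $1-d^{-2}$, and of two independent ones otherwise. Then $R_\infty(L)=\emptyset$ for all $L<d$.

Yet a sketch solves the problem. The machines pick a row $h$ with $\mathbf y(h)=-1$, and machine $k$ sends $\sum_jj\,\mathbf x_{j,k}(h)$. With probability at least $1-1/d-2^{-N}$, the two numbers differ by $\pm2J_1$. This takes one round and $O(\log d)$ bits.

## 5 Conclusion and discussion

In the models considered here, iterated screening is an essentially optimal way to use the network, and the recursion (3) determines its cost. In particular, sketches, residuals and gradients cannot improve the exponent in Corollary 3.4.

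The results have limits. The constants grow at least exponentially in $s$ and $m$. Algorithm 1 knows the model and may examine order $d^s$ candidates. The non-asymptotic bounds differ by the bit length of a column, so they do not settle the finer costs of reaching statistical precision studied in [1, 6]. For dependent designs, we determine the exponent only when the number of rounds is at least $2s$.

## A Proof of Theorem 3.1

Throughout the appendices, $c$ denotes constants that depend only on $s$ and $m$. We use two facts about likelihood ratios. First, integrating the $i$-th group out of $\ell_V$ under $Q$ gives $\ell_{V_{-i}}$. Second, $\ell_V>0$ almost surely under $P$, and any function $h\ge0$ of $\mathbf y$ and the cells in $V$ satisfies
$$\mathbf E_P[h/\ell_V]\le\mathbf E_{P_0}h.\tag{6}$$

The first lemma says that seeing more cells cannot increase ambiguity by much.

**Lemma A.1.** *For $\Gamma\ge1$, with probability at least $1-c/\Gamma$, we have $a_{V'}(i)\le\Gamma a_V(i)$ for all $V\subseteq V'$ and all $i$.*

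*Proof.* Fix $V\subseteq V'$ and $A,A'\subseteq[s]$. Let $h=\ell_{V_A}\ell_{V'_{A'}}/\ell_{V_{A\cap A'}}$, with $h=0$ where the denominator vanishes. It depends only on $\mathbf y$ and the cells in $V'_{A\cup A'}$. Integrating out the groups in $A\setminus A'$ first shows that $\mathbf E_{P_0}h\le1$. The powers of $d$ cancel in the next ratio, so (6) gives
$$\mathbf E\,\frac{\omega_V(A)\,\omega_{V'}(A')}{\omega_V(A\cap A')\,\omega_{V'}(A\cup A')}\le1.$$
By Markov's inequality and a union bound, all these ratios are at most $\Gamma$ with probability at least $1-c/\Gamma$. On that event, let $A$ maximize $\omega_V$ among sets containing $i$, and let $A'$ maximize $\omega_{V'}$. Then
$$a_{V'}(i)\le\frac{\omega_{V'}(A')}{\omega_{V'}(A\cup A')}\le\Gamma\,\frac{\omega_V(A\cap A')}{\omega_V(A)}\le\Gamma a_V(i).\qquad\square$$

*Proof of Theorem 3.1.* Condition on $J$. For a set of cells $V$ and $A'\subseteq[s]$, consider the candidates that use no relevant column outside $V$ and whose image meets $S$ exactly in $\{J_i:i\in A'\}$. Let $\Sigma_{V,A'}$ be their total weight. This sum ranges over the whole dataset and does not depend on the run of the algorithm.

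Take one such candidate $(A,\phi,U)$. Averaging its weight over the irrelevant groups gives $d^{-|A|}h$, where $h$ depends only on $\mathbf y$ and the cells in $V_{A'}$. All groups have the same law under $P_0$, so $\mathbf E_{P_0}h=1$, even if $\phi$ assigns relevant groups to the wrong roles. By (6), the candidate contributes at most $d^{|A'|-|A|}$ to $\mathbf E[\Sigma_{V,A'}/\omega_V(A')]$. For each $(A,U)$, there are at most $s!\,d^{|A|-|A'|}$ choices of $\phi$. The expectation is therefore at most $c$.

Choose $\Gamma=\Gamma(s,m,\varepsilon)$ so that, with probability at least $1-\varepsilon$, the conclusion of Lemma A.1 holds and
$$\Sigma_{V,A'}\le\Gamma\omega_V(A')\quad\text{for all }V,A'.\tag{7}$$
We work on this event.

Suppose the relevant cells that a machine sees are exactly $V$. Its visible candidates have total weight at most $2^s\Gamma\max_A\omega_V(A)$. The score of $J_i$ is at least $\max_{A\ni i}\omega_V(A)$. Each candidate involves at most $s$ groups, so at most $s2^s\Gamma a_V(i)$ groups score as high as $J_i$.

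We prove the first claim by induction on $t$, with $C=s2^s\Gamma^2$. Let $(i,k)\in R_t(L)$. If $R_{t-1}(L)$ reaches $i$, then $J_i$ was nominated earlier, and machine $k$ sends its column by round $t$. Otherwise, machine $k$ sees some $V\supseteq R_{t-1}(L)\cup M_k$, and $a_V(i)\le\Gamma L$ by Lemma A.1. It therefore nominates $J_i$.

For the second claim, (7) shows that a candidate built from broadcast columns whose image is not $S$ has weight at most $\Gamma\max_{A\ne[s]}\omega_V(A)$. The true candidate has the larger weight $\omega_V([s])$. $\square$

## B Proof of Theorem 3.3

We show that replacing all cells outside $R_T(L)$ by noise barely changes the law of the transcript. After the replacement, the data carry no information about the positions of the missed groups.

### B.1 Setup

**Pools.** Let $p=\lfloor d/s\rfloor\ge d/(2s)$. Generate $J$ by choosing $s$ disjoint uniformly random *pools* of $p$ positions, and then choosing $J_i$ uniformly from the $i$-th pool. By averaging, we may fix the pools and the protocol's random bits. The $J_i$ are then independent.

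**Background.** Draw $\xi_1,\dots,\xi_d$ i.i.d. from $Q$, independently of $(\mathbf y,W,J)$. An *input* is a tuple $w$ of $s$ groups. Let $X(w)$ be the dataset with $w_i$ at position $J_i$ and $\xi_j$ at every other position $j$. The true dataset is $X(W)$.

For each $j$, draw an independent uniform $\kappa_j\in[m]$. Let $u_j$ consist of $\kappa_j$ and all columns of $\xi_j$ except the $\kappa_j$-th. Let $F(w)$ be the conditional law of the transcript on $(\mathbf y,X(w))$, given $\mathbf y$, $J$ and $(u_j)_{j\notin S}$. Under this conditioning the machines' data are independent. Hence
$$F(w)(\tau)=\prod_{k=1}^mf_k(\tau,w),\tag{8}$$
where $f_k(\tau,w)$ is the conditional probability that machine $k$ writes its part of $\tau$ when the others write theirs. It depends on $w$ only through machine $k$'s columns. The same factorization holds for the law $F_t(w)$ of the first $t$ rounds.

**Partial copies.** For each set of cells $V$, we define an input $W^V$ that agrees with $W$ on $V$.

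- In case (a), draw an independent $Z\sim Q^{\otimes s}$, and fill the cells outside $V$ from $Z$.
- In case (b), for each $i$ and each $E\subseteq[m]$, independently draw a group $W_i^E$ from $Q$ conditioned to agree with $W_i$ on the machines in $E$. Assemble $W^V$ from these groups, and write $Z_i=W_i^\emptyset$.

In both cases, $(\mathbf y,W^V)$ has density $\ell_V$ with respect to $P_0$. If $V$ does not reach $i$, the $i$-th group of $W^V$ is $Z_i$. All random inputs below are, jointly with $\mathbf y$, independent of $(J,\xi,\kappa)$.

### B.2 An ambiguous group has a small conditional density

Fix $V$ and $i$. Let $z^0$ be the $i$-th group of $W^V$. Let $\mathcal O$ consist of $\mathbf y$ and all groups of $X(W^V)$ outside the $i$-th pool. Note that $\mathcal O$ does not include the positions $J$. Let $\lambda$ be the conditional density of $z^0$ given $\mathcal O$, with respect to $Q$.

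**Lemma B.1.** *For $L\ge1$ and $K>0$,*
$$\mathbf P\big(a_V(i)>L,\ \lambda(z^0)>K\big)\le c\sqrt{d/(KL)}.$$

*Proof.* Take densities with respect to the law under which $\mathbf y\sim P_{\mathbf y}$ and all groups are independent draws from $Q$. Let $\phi$ range over the choices of one position from each pool other than the $i$-th, and let $X_\phi$ be the corresponding groups of $X(W^V)$. The densities of $(\mathcal O,z^0)$ and of $\mathcal O$ are
$$\mathcal N=p^{1-s}\sum_\phi\ell_V(\mathbf y,X_\phi,z^0),\qquad\mathcal D=p^{1-s}\sum_\phi\ell_{V_{-i}}(\mathbf y,X_\phi).$$
Thus $\lambda(z^0)=\mathcal N/\mathcal D$. Put $\omega^+=\max_{A\ni i}\omega_V(A)$ and $\omega^-=\max_{A\not\ni i}\omega_V(A)$.

To bound $\mathcal N$, sort its terms by the set $A\setminus\{i\}$ on which $\phi$ agrees with $J$, and integrate out the background:
$$\mathbf E[\mathcal N\mid\mathbf y,W^V,J]\le\sum_{A\ni i}p^{1-|A|}\ell_{V_A}(\mathbf y,W)\le c\,d\,\omega^+.$$

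To bound $\mathcal D$, fix $A\not\ni i$. The conditional density $\mathcal D_A$ of $\mathcal O$ given $J_A$ is the average of $\ell_{V_{-i}}(\mathbf y,X_\phi)$ over those $\phi$ that agree with $J$ on $A$. So $\mathcal D\ge p^{-|A|}\mathcal D_A\ge d^{-|A|}\mathcal D_A$. Given $J_A$, the quantity $\ell_{V_A}(\mathbf y,W)$ is a function of $\mathcal O$ with mean one under the reference law. As in (6),
$$\mathbf E[\omega_V(A)/\mathcal D]\le\mathbf E[\ell_{V_A}/\mathcal D_A]\le1.$$
Summing over $A$ gives $\mathbf E[\omega^-/\mathcal D]\le2^s$.

On the event $a_V(i)>L\ge1$ we have $a_V(i)=\omega^-/\omega^+$, and so
$$\lambda(z^0)\le\frac dL\cdot\frac{\mathcal N}{d\,\omega^+}\cdot\frac{\omega^-}{\mathcal D}.$$
The last two factors each have mean at most $c$. By Cauchy–Schwarz, $\mathbf E[\mathbf 1\{a_V(i)>L\}\sqrt{\lambda(z^0)}]\le c\sqrt{d/L}$. Markov's inequality completes the proof. $\square$

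### B.3 The transcript does not notice Gibbs updates

Keep $V$ and $i$ fixed. Starting from $w^0=W^V$, apply Gibbs updates to the $i$-th group, in any fixed order of machines. Let $w^l$ be the input after $l$ updates and $z^l$ its $i$-th group.

**Lemma B.2.** *If $L\ge B$, then for every $l\ge1$,*
$$\mathbf E\Big[\mathbf 1\{a_V(i)>L\}\ \mathrm{TV}\big(F(w^{l-1}),F(w^l)\big)\Big]\le c\,(B/L)^{1/4}.$$

*Proof.* Fix a value $o$ of $\mathcal O$. For a position $j$ in the $i$-th pool, run the protocol with $o$ outside the pool, $z$ at position $j$, and the background elsewhere in the pool. Let $\Phi_{o,j}(z)$ be the law of the transcript, conditioned on the variables $u_{j'}$ at the other positions of the pool.

Now fill the whole pool with the background, and let $\Pi$ be the transcript. Given the pool's variables $u$, its groups are independent. Superadditivity of mutual information gives
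$$\sum_jI(\Pi;\xi_j\mid u)\le H(\Pi)\le B.$$
Let $z\sim Q$, and let $z'$ be its Gibbs update at a fixed machine $k$. Let $\bar\Phi$ be the conditional average of $\Phi_{o,j}(z)$ over the $k$-th column of $z$. Since $\kappa_j=k$ with probability $1/m$,
$$\mathbf E\,\mathrm{KL}\big(\Phi_{o,j}(z)\,\|\,\bar\Phi\big)\le m\,I(\Pi;\xi_j\mid u).$$
The same bound holds for $z'$, with the same $\bar\Phi$. Pinsker's inequality and the triangle inequality give
$$\frac1p\sum_j\mathbf E\,\mathrm{TV}^2\big(\Phi_{o,j}(z),\Phi_{o,j}(z')\big)\le\frac{2mB}{p}.\tag{9}$$

Set $K=d/\sqrt{BL}$ and $\mathcal G=\{\lambda(z^0)\le K\}$. Given $\mathcal O$, the law of $z^0$ restricted to $\mathcal G$ is at most $KQ$. Gibbs updates preserve $Q$, so the same is true of $z^{l-1}$. Also, $J_i$ and the pool's variables $u$ are independent of $\mathcal O$ and of the chain. Therefore (9) implies
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\,\mathrm{TV}^2\big(\Phi_{\mathcal O,J_i}(z^{l-1}),\Phi_{\mathcal O,J_i}(z^l)\big)\Big]\le\frac{2mKB}{p}\le c\sqrt{B/L}.$$
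By Lemma B.1,
$$\mathbf P\big(a_V(i)>L,\ \mathcal G^c\big)\le c\,(B/L)^{1/4}.\tag{10}$$
These two bounds prove the lemma with $\Phi$ in place of $F$. Finally, $F(w^l)$ is the conditional expectation of $\Phi_{\mathcal O,J_i}(z^l)$ given $\mathbf y$, $J$, $(u_j)_{j\notin S}$ and all the inputs. The event $a_V(i)>L$ is determined by these variables, so convexity of total variation gives the result. $\square$

### B.4 From single machines to the whole protocol

A *path* is a finite sequence of inputs in which consecutive inputs differ on at most one machine. Its *length* is $\sum_l\mathrm{TV}(F(w^{l-1}),F(w^l))$.

**Lemma B.3.** *Let $v$ and $w$ be inputs. Suppose that, for each $k$, there is a path of length at most $\Delta$ from $v$ to an input that agrees with $w$ on machine $k$. Then $\mathrm{TV}(F(v),F(w))\le2m\Delta$.*

*Proof.* We use the inequality $(1-\prod_lx_l)_+\le\sum_l(1-x_l)_+$ for $x_l\ge0$. On the support of $F(v)$, put $\theta_k(\tau)=f_k(\tau,w)/f_k(\tau,v)$. By (8),
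$$\mathrm{TV}(F(v),F(w))=\sum_\tau F(v)(\tau)\Big(1-\prod_k\theta_k\Big)_+\le\sum_k\sum_\tau F(v)(\tau)\,(1-\theta_k)_+.$$
Fix $k$ and its path $v=w^0,w^1,\dots$. Let $\pi(\tau)=\min_lF(w^l)(\tau)$. Then $\pi\le F(v)$, and $\pi$ has total mass at least $1-\Delta$. Where $\pi(\tau)>0$, equation (8) shows that $\theta_k$ is the product of the ratios $F(w^l)(\tau)/F(w^{l-1})(\tau)$ over the steps that change machine $k$. The inner sum is therefore at most
$$\Delta+\sum_l\sum_{\tau:\,\pi(\tau)>0}\pi(\tau)\Big(1-\frac{F(w^l)(\tau)}{F(w^{l-1})(\tau)}\Big)_+\le2\Delta,$$
because $\pi\le F(w^{l-1})$ for every $l$. $\square$

### B.5 Completing the proof

**Step 1: short paths.** Consider any $V$ whose only cell in the $i$-th group is $(i,k)$. We construct a path from $W^V$ to $W^{V_{-i}}$.

In case (a), these inputs differ by one Gibbs update. We use that single step and set $r=1$.

In case (b), $Z_i$ has law $Q$ and is independent of $(\mathbf y,W,W^V)$. Run $r$ cyclic Gibbs updates from $z^0$, coupled maximally with $Z_i$ given $z^0$. The path ends at $W^{V_{-i}}$ unless $z^r\ne Z_i$. For any threshold $L'\ge B$, (10) and Condition 3.2 give
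$$\mathbf P\big(a_V(i)>L',\ z^r\ne Z_i\big)\le c\,(B/L')^{1/4}+\frac{1}{\sqrt{BL'}}\le c\,(B/L')^{1/4}.$$

Let $\Gamma\ge1$ and $\eta\in(0,1)$. Let $\mathcal E$ be the event that the conclusion of Lemma A.1 holds and that, for every such pair $(V,i)$ with $a_V(i)>L/\Gamma$, the path ends at $W^{V_{-i}}$ and has length at most $\eta$. Apply Lemma B.2 with threshold $L/\Gamma\ge B$, then Markov's inequality and a union bound:
$$\mathbf P(\mathcal E^c)\le\frac c\Gamma+\frac{c\,r}{\eta}\Big(\frac{\Gamma B}{L}\Big)^{1/4}.\tag{11}$$
Write $R_t=R_t(L)$. We claim that, on $\mathcal E$,
$$\mathrm{TV}\big(F(W),F(W^{R_T})\big)\le c\,\eta.\tag{12}$$

**Step 2: proof of (12) when $T\ge2s$.** This step covers case (b). Here $R=R_T$ is a fixed point of (3) and a union of whole groups. Fix $k$. Every $i$ that $R$ does not reach has $a_{R\cup M_k}(i)>L$. By Lemma A.1, $a_V(i)>L/\Gamma$ for all $V\subseteq R\cup M_k$.

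We may therefore remove the cells of $M_k\setminus R$ one at a time and join the paths from Step 1. Reversing the result gives a path of length at most $s\eta$ from $W^R$ to $W^{R\cup M_k}$. The latter input agrees with $W$ on machine $k$. Lemma B.3 gives (12).

**Step 3: proof of (12) when $T<2s$.** This occurs only in case (a), where machine $k$'s part of $W^V$ is determined by $V\cap M_k$. Define
$$e_t=\max_{V\supseteq R_t}\mathrm{TV}\big(F_t(W^V),F_t(W^{R_t})\big),\qquad e_0=0.$$
Let $V\supseteq R_t$ and $b=(i,k)\in V\setminus R_t$. Put $U=R_{t-1}\cup(V\cap M_k)$, so that $U\cap M_k=V\cap M_k$.

Since $b\notin R_t$, the set $R_{t-1}$ does not reach $i$, and $a_{R_{t-1}\cup M_k}(i)>L$. Thus $b$ is the only cell of the $i$-th group in $U$, and $a_U(i)>L/\Gamma$. Step 1 gives
$$\mathrm{TV}\big(F_t(W^U),F_t(W^{U\setminus b})\big)\le\eta.\tag{13}$$

To transfer this bound from $U$ to $V$, sum out the other machines' messages in round $t$. Let $\sigma$ range over transcripts of the first $t-1$ rounds, and let $\zeta$ range over machine $k$'s next message. With $h_V(\sigma)=\prod_{k'\ne k}f_{k'}(\sigma,W^V)$, we have
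$$\mathrm{TV}\big(F_t(W^V),F_t(W^{V\setminus b})\big)=\sum_{\sigma,\zeta}h_V(\sigma)\Big(f_k(\sigma\zeta,W^V)-f_k(\sigma\zeta,W^{V\setminus b})\Big)_+.$$
Use $h_V\le h_U+(h_V-h_U)_+$. The first part contributes exactly the left side of (13). The second contributes at most
$$\sum_\sigma\big(h_V(\sigma)-h_U(\sigma)\big)_+f_k(\sigma,W^V)=\mathrm{TV}\big(F_{t-1}(W^V),F_{t-1}(W^U)\big)\le2e_{t-1},$$
because both $U$ and $V$ contain $R_{t-1}$. Removing the cells of $V\setminus R_t$ one at a time gives $e_t\le ms(\eta+2e_{t-1})$. Since $T<2s$ and $F=F_T$, this proves (12).

**Step 4: conclusion.** By (12), running the protocol on $X(W^{R_T})$ in place of $X(W)$ changes the probability in the theorem by at most $\mathbf P(\mathcal E^c)+c\eta$.

Condition on $(\mathbf y,W)$, which fixes $R_T$. If $R_T$ does not reach $i$, the $i$-th pool of $X(W^{R_T})$ consists of i.i.d. draws from $Q$, and the dataset is independent of $J_i$. On that dataset, $J_i\in\widehat S$ has probability at most $q/p\le2sq/d$. Summing over $i$ bounds the probability in the theorem by
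$$\mathbf P(\mathcal E^c)+c\eta+\frac{2s^2q}{d}.$$
Choose $\Gamma$ large and $\eta$ small in terms of $s$, $m$ and $\varepsilon$. By (11), the first two terms then total at most $\varepsilon$ once $L\ge Cr^4B$ with $C$ large enough. $\square$

## C Proofs of the corollaries

*Proof of Corollary 3.4.* The log likelihood ratio of one row is integrable because its KL divergence is finite. By the law of large numbers,
$$\frac{\log\omega_V(A)}{\log d}\to-g_V(A),\qquad\frac{\log a_V(i)}{\log d}\to\delta_V(i)$$
in probability. Lemma A.1 then shows that $\delta_V(i)$ is nonincreasing in $V$.

Let $L=d^{\alpha'}$, where $\alpha'>0$ differs from each of the finitely many values $\delta_V(i)$. With probability tending to one, (3) coincides with the deterministic recursion that uses the test $\delta_V(i)<\alpha'$. By monotonicity and induction on $t$, this recursion contains every schedule whose cost in (4) is below $\alpha'$. Conversely, if it reaches every $i$ by round $T$, it is itself such a schedule. So it reaches every $i$ by round $T$ exactly when $\alpha'>\alpha_T$.

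For the second claim, take $\alpha<\alpha'<\alpha_T$ and apply Theorem 3.3 with arbitrarily small $\varepsilon$. In the regular case, $r=O(\log d)$.

For the first claim, take $\alpha_T<\alpha'<\alpha$, with $\alpha'<1$ if $\alpha_T<1$. Quantize every feature entry with one finite partition of $\mathbb R$. Along refining partitions that generate the Borel sets, the quantized divergences increase to $I_V$. The exponent (4) is continuous in these divergences, and identifiability is an open condition. So some fixed partition keeps $\alpha_T<\alpha'$ and preserves identifiability. Apply Theorem 3.1 to the quantized model, with a list size $n$ of exponent strictly between $\alpha'$ and $\alpha$. Each column and its index take $O(\log d)$ bits, which gives the stated cost.

After one more round, all relevant cells are public. Identifiability and the second part of Theorem 3.1 then give exact recovery. In the ordinary design with $\alpha'<1$, a group can first be reached only through its informative cell, since its ambiguity at any other machine is $d$. The remaining cells do not affect the likelihood ratios, so the extra round is unnecessary. If $\alpha'>1$, every column is sent in the first round. $\square$

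*Proof of Corollary 3.5.* If $i$ is inactive in $V$, it is inactive in every subset of $V$. Then $\ell_{V_A}=\ell_{V_{A\setminus\{i\}}}$ for all $A$, and so $a_V(i)=d$ almost surely, for every $N$. By induction, $R_t(L)\subseteq R_t^*$ for all $L<d$. The second claim follows from Theorem 3.3 with $L=d/2$.

For the first claim, fix a quantization that preserves every strict inequality $I_V>I_{V_{-i}}$. Choose $\rho_0$ so that $\rho_0(I_V-I_{V_{-i}})>s$ for all these pairs in the quantized model, and use only $\lceil\rho_0\log d\rceil$ rows. If $i$ is active in $V$ and $A\not\ni i$, then
$$g_V(A)\ge-\rho_0I_{V_{-i}}>s-\rho_0I_V=g_V([s]).$$
Hence $a_V(i)=1$ with probability tending to one, and $R_T(1)=R_T^*$ with probability tending to one. Theorem 3.1 with $L=1$ gives a protocol that sends $O(1)$ columns of $O(\log d)$ bits each. $\square$
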